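# A time-reversal proof of the stationary state distributions of the 'middle', 'side' and 'end' thermostat schemes for harmonic systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang *et al.* (arXiv:1705.02236) showed that the 'middle' thermostat scheme has the exact configurational distribution for a harmonic system, while the 'side' and 'end' schemes have the exact momentum distribution. The result assumes a positive-definite Hessian, a time interval below the Verlet stability limit, and a coordinate-independent thermostat step that preserves the Maxwell distribution. We give a proof whose main calculation is that of two covariances after half a step. They show that coordinate and momentum are independent at the midpoint, and time reversal then accounts for the second half. For the Andersen and Langevin thermostats with any positive coupling, a short dissipation argument adds uniqueness, weak convergence from every initial distribution, and geometric convergence of the moments of each order that is initially finite. Both arguments work in any dimension, without normal modes or the matrix of a full step.

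## I. Introduction

Molecular dynamics (MD) at constant temperature combines a Newtonian integrator with a thermostat, such as the Andersen thermostat [1], Langevin dynamics, or the Nosé-Hoover chain (NHC) [2]. When the time interval is finite, the sampled distribution depends on where the thermostat is placed within a step. Harmonic systems are the standard test of this dependence.

Leimkuhler and Matthews introduced the BAOAB algorithm for Langevin dynamics and found that it gives the exact coordinate variance of a harmonic oscillator [3]. The algorithm of Grønbech-Jensen and Farago has the same property [4]. Liu, Li, and Liu obtained the multi-dimensional stationary density [5]. Zhang *et al.* [6] then extended the result from Langevin dynamics to any thermostat step that preserves the Maxwell distribution. Their main result, in Section IV.1 and Appendix A of Ref. [6], is the subject of this paper.

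Stationarity has been established in three ways. One can pass a trial density through every factor of the propagator [5, 6], or solve the equations for the stationary moments [3, 6, 7]. The shortest argument known to us cuts the cycle at the thermostat and checks that the remaining Verlet matrix preserves a diagonal covariance. Wang, Wang, and Wu recently used it for a thermostat with memory (Theorem 5.2 of Ref. [8]). All three ways require the algebra of a full step.

Convergence has taken much more work. For the one-dimensional Andersen thermostat, Ref. [6] uses an induction on the order of the moments. Its supplement bounds the spectral radius of each moment matrix by estimating products over random collision times. Coupling methods give explicit rates for continuous-time Andersen dynamics [9] and for Langevin splittings [10, 11], even for anharmonic potentials, but they use specially constructed distances and restrict the parameters.

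The purpose of this paper is to obtain both stationarity and convergence from a calculation on half a step. Several ingredients are known:

- The reversibility of the Verlet algorithm and its conserved quadratic form for linear forces are classical [12].
- Exact half-step momentum statistics were found in Refs. [13, 14], and the product form of the stationary covariance at the thermostat appears in Ref. [8].
- Driving two trajectories with the same random numbers is the synchronous coupling used in Refs. [8-11].
- Deducing decay from finite total dissipation is the idea behind LaSalle's invariance principle [15].

What we add is the observation that independence at the midpoint, which is immediate to check, implies stationarity by time reversal. The stationary covariance then supplies the distance needed for convergence.

Section II describes the thermostats and Section III the schemes. Section IV proves stationarity and compares the 'side' and 'end' schemes for a general system. Section V concludes. Convergence is proved in Appendix A, and Appendix B treats the position Verlet variant.

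## II. Thermostats

Consider the Hamiltonian

$$H=\mathbf p^T\mathbf M^{-1}\mathbf p/2+U(\mathbf x) \tag{1}$$

with finitely many degrees of freedom and a diagonal mass matrix $\mathbf M$ with elements $m_j>0$. The Maxwell distribution at inverse temperature $\beta$ is

$$\rho_{\rm MB}(\mathbf p)\propto\exp\left(-\beta\,\mathbf p^T\mathbf M^{-1}\mathbf p/2\right). \tag{2}$$

Let $T_\tau$ be the thermostat step for a time $\tau>0$. We call it *admissible* if it leaves $\mathbf x$ unchanged, updates $\mathbf p$ by a deterministic or random rule that does not involve $\mathbf x$, and preserves $\rho_{\rm MB}$. Hence, if the momentum is Maxwellian and independent of the coordinate, an admissible step does not change their joint distribution.

The thermostat may also carry auxiliary variables $\mathbf s$ that the other steps leave alone. We then require it to preserve $\rho_{\rm MB}(\mathbf p)\sigma(\mathbf s)$ for some probability density $\sigma$. In that case every distribution in Section IV.1 and Appendix B includes the independent factor $\sigma(\mathbf s)$.

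### 1. Langevin dynamics and the Andersen thermostat

Both stochastic thermostats have the form

$$p_j\leftarrow c_jp_j+\sqrt{(1-c_j^2)\,m_j/\beta}\;\theta_j ,\qquad 0\le c_j\le1 . \tag{3}$$

The $\theta_j$ are independent standard Gaussian numbers, independent of the $c_j$, and each call uses fresh random numbers.

For Langevin dynamics with friction $\gamma>0$, $c_j=e^{-\gamma\tau}$. For the Andersen thermostat with collision frequency $\nu>0$, $c_j=0$ if the particle concerned collides, which has probability $1-e^{-\nu\tau}$, and $c_j=1$ otherwise. The particles may collide independently or all together. Both versions occur in Ref. [6].

For fixed $c_j$, Eq. (3) takes independent centered Gaussians of variances $m_j/\beta$ to variables of the same kind, so the step is admissible. We will also use

$$\kappa\equiv\langle1-c_j^2\rangle>0 , \tag{4}$$

where $\kappa=1-e^{-2\gamma\tau}$ for Langevin dynamics and $\kappa=1-e^{-\nu\tau}$ for the Andersen thermostat.

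### 2. Nosé-Hoover chain

As in Ref. [6], we take the exact flow of the thermostat part, with one chain for each degree of freedom. Write $\pi_0,Q_0$ for the physical momentum and mass, and $\pi_l,Q_l$ $(1\le l\le L)$ for those of the chain. The chain coordinates do not affect the other variables and are omitted. The vector field $\mathbf f$ of the thermostat is the sum over $l=1,\dots,L$ of the fields

$$\dot\pi_{l-1}=-\frac{\pi_l}{Q_l}\pi_{l-1},\qquad \dot\pi_l=\frac{\pi_{l-1}^2}{Q_{l-1}}-\frac1\beta . \tag{5}$$

Let $K=\sum_{l=0}^L\pi_l^2/2Q_l$. The $l$-th field contributes $-\pi_l/Q_l$ both to $\nabla\cdot\mathbf f$ and to $\beta\dot K$. Therefore $\nabla\cdot(e^{-\beta K}\mathbf f)=0$. The flow exists for all times because $|\dot K|\le{\rm const}\cdot\sqrt K$. It thus preserves the product density proportional to $e^{-\beta K}$, and the step is admissible.

## III. Thermostat schemes

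Let $\Delta t>0$ be the time interval and put $h=\Delta t/2$. The two halves of a velocity Verlet step are

$$F(\mathbf x,\mathbf p)=(\mathbf y,\mathbf q):\qquad \mathbf q=\mathbf p-hU'(\mathbf x),\quad \mathbf y=\mathbf x+h\mathbf M^{-1}\mathbf q , \tag{6}$$

$$G(\mathbf y,\mathbf q)=(\tilde{\mathbf x},\tilde{\mathbf p}):\qquad \tilde{\mathbf x}=\mathbf y+h\mathbf M^{-1}\mathbf q,\quad \tilde{\mathbf p}=\mathbf q-hU'(\tilde{\mathbf x}) . \tag{7}$$

With operations read from right to left, the three schemes of Ref. [6] are

$$\text{Side}=T_h\,G\,F\,T_h,\qquad \text{End}=T_{\Delta t}\,G\,F,\qquad \text{Middle}=G\,T_{\Delta t}\,F . \tag{8}$$

We use the same symbols for their action on distributions. Eqs. (6) and (7) show that reversing the midpoint momentum makes the trajectory retrace its path:

$$F(\mathbf x,\mathbf p)=(\mathbf y,\mathbf q)\quad\Longrightarrow\quad G(\mathbf y,-\mathbf q)=(\mathbf x,-\mathbf p). \tag{9}$$

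## IV. Error analysis for the three schemes

### 1. Stationary state distributions for a harmonic system

Place the origin at the equilibrium configuration, so that

$$U(\mathbf x)=\mathbf x^T\mathbf A\mathbf x/2 \tag{10}$$

with $\mathbf A$ symmetric, and define

$$\mathbf W=\mathbf M-h^2\mathbf A . \tag{11}$$

Consider the densities

$$\rho^{\rm Middle}\propto\exp\left[-\frac\beta2\left(\mathbf x^T\mathbf A\mathbf x+\mathbf p^T\mathbf W^{-1}\mathbf p\right)\right], \tag{12}$$

$$\rho^{\rm Side}=\rho^{\rm End}\propto\exp\left[-\frac\beta2\left(\mathbf x^T(\mathbf 1-h^2\mathbf A\mathbf M^{-1})\mathbf A\mathbf x+\mathbf p^T\mathbf M^{-1}\mathbf p\right)\right]. \tag{13}$$

These are Eqs. (38), (35), and (37) of Ref. [6]. We assume that $\mathbf A$ and $\mathbf W$ are positive-definite. Equivalently, every frequency $\omega$ of the system satisfies $0<\omega\Delta t<2$, which is exactly the range in which the densities can be normalized. The matrices $\mathbf A$ and $\mathbf M$ need not commute.

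**Theorem.** *Let $U$ be given by Eq. (10), with $\mathbf A$ and $\mathbf W$ positive-definite.*

*(i) For every admissible thermostat, Eq. (12) is stationary for the 'middle' scheme, and Eq. (13) is stationary for the 'side' and 'end' schemes.*

*(ii) For the Andersen thermostat with $\nu>0$ or Langevin dynamics with $\gamma>0$, each scheme converges weakly to this distribution from every initial distribution, so it has no other stationary distribution. If the initial distribution has a finite absolute moment of integer order $k\ge1$, all moments of order at most $k$ converge at a geometric rate.*

We prove part (i) here and part (ii) in Appendix A.

Let $\mathbf x$ and $\mathbf p$ be independent centered Gaussian vectors with covariances $\mathbf X/\beta$ and $\mathbf P/\beta$. Eq. (6) reads

$$\mathbf q=\mathbf p-h\mathbf A\mathbf x,\qquad \mathbf M\mathbf y=\mathbf W\mathbf x+h\mathbf p , \tag{14}$$

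so that

$$\beta\langle\mathbf q\mathbf q^T\rangle=\mathbf P+h^2\mathbf A\mathbf X\mathbf A,\qquad \beta\,\mathbf M\langle\mathbf y\mathbf q^T\rangle=h\,(\mathbf P-\mathbf W\mathbf X\mathbf A). \tag{15}$$

Suppose that $\mathbf P=\mathbf W\mathbf X\mathbf A$. Then the jointly Gaussian vectors $\mathbf y$ and $\mathbf q$ are uncorrelated, hence independent. Reversing the centered vector $\mathbf q$ therefore does not change their joint distribution. Writing $\overset d=$ for equality in distribution, Eq. (9) gives

$$G(\mathbf y,\mathbf q)\;\overset d=\;G(\mathbf y,-\mathbf q)\;=\;(\mathbf x,-\mathbf p)\;\overset d=\;(\mathbf x,\mathbf p). \tag{16}$$

**a) The 'middle' scheme**

Eq. (12) has $\mathbf X=\mathbf A^{-1}$ and $\mathbf P=\mathbf W$, so $\mathbf P=\mathbf W\mathbf X\mathbf A$. Eq. (15) also gives $\beta\langle\mathbf q\mathbf q^T\rangle=\mathbf W+h^2\mathbf A=\mathbf M$. The midpoint momentum is thus Maxwellian and independent of the midpoint coordinate. The thermostat leaves this distribution unchanged, and by Eq. (16) the map $G$ returns it to $\rho^{\rm Middle}$.

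**b) The 'side' and 'end' schemes**

Eq. (13) has $\mathbf P=\mathbf M$ and $\mathbf X=(\mathbf A\mathbf M^{-1}\mathbf W)^{-1}=\mathbf W^{-1}\mathbf M\mathbf A^{-1}$. This $\mathbf X$ is positive-definite, since it equals $\mathbf A^{-1}+h^2\mathbf W^{-1}$. Again $\mathbf P=\mathbf W\mathbf X\mathbf A$, so $GF$ preserves Eq. (13) by Eq. (16). The thermostat also preserves it, because the momentum is Maxwellian and independent of the coordinate. This proves part (i). ∎

In particular, the 'middle' scheme has the exact configurational distribution, proportional to $e^{-\beta U}$, and the other two schemes have the exact momentum distribution.

### 2. The 'side' and 'end' schemes for a general system

For completeness we include the companion result of Ref. [6] for an arbitrary smooth potential. The argument is essentially the one given there.

All three thermostats satisfy $T_hT_h=T_{\Delta t}$. For NHC this is the flow property. For Eq. (3), two calls with factors $c_j$ and $c_j'$ have the same law as one call with factors $c_jc_j'$. Eq. (8) then yields

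$$\text{End}\;T_h=T_h\;\text{Side}. \tag{17}$$

Thus, if $\rho$ is stationary for the 'side' scheme, $\rho'=T_h\rho$ is stationary for the 'end' scheme and has the same configurational marginal.

For the two stochastic thermostats, the momentum marginals satisfy

$$\rho'_{\mathbf p}-\rho_{\rm MB}=T_h(\rho_{\mathbf p}-\rho_{\rm MB}). \tag{18}$$

A Markov kernel does not increase the total variation ($L^1$) norm, so $\rho'_{\mathbf p}$ is at least as accurate as $\rho_{\mathbf p}$. For Langevin dynamics the inequality is strict unless $\rho_{\mathbf p}=\rho_{\rm MB}$, because the kernel is everywhere positive and a nonzero difference takes both signs. For simultaneous Andersen collisions, the right-hand side of Eq. (18) equals $e^{-\nu h}(\rho_{\mathbf p}-\rho_{\rm MB})$.

Finally, squaring Eq. (3) and averaging shows that $T_h$ multiplies $\langle p_j^2\rangle-m_j/\beta$, when finite, by $\langle c_j^2\rangle$. The error in the average kinetic energy is therefore multiplied by $e^{-\gamma\Delta t}$ for Langevin dynamics and by $e^{-\nu\Delta t/2}$ for the Andersen thermostat. (Eqs. (53) and (54) of Ref. [6] have $e^{-\nu\Delta t}$, but Eq. (49) there gives the factor found here.)

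## V. Concluding remarks

The configurational exactness of the 'middle' scheme for harmonic systems rests on the two covariances in Eq. (15). The first half step produces a distribution that neither a thermostat nor a momentum reversal can change, so the second half step restores the original distribution.

Compared with the argument that cuts the cycle at the thermostat, this proof does not form the Verlet matrix or verify its invariant. The invariance follows from Eq. (16). The larger saving is in the proof of convergence. A single dissipation inequality replaces the moment recursions, the eigenvalue calculation, and the estimates on collision times in Ref. [6]. It also covers both stochastic thermostats in every dimension, including collisions of individual particles, which couple the normal modes.

For NHC we prove only stationarity under the exact thermostat flow, as does Ref. [6]. Convergence from every initial state fails for NHC, because a system started at $\mathbf x=\mathbf p=0$ stays there.

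## Appendix A. Convergence for the Andersen and Langevin thermostats

Drive two trajectories with the same random numbers, and let $\delta\mathbf z_n=(\delta\mathbf x_n,\delta\mathbf p_n)$ be their difference after $n$ steps. The linear maps $F$ and $G$ act on the difference as they do on points. The noise in Eq. (3) cancels, so a thermostat call only replaces the current momentum difference $\mathbf u$ by $(c_ju_j)$. Thus $\delta\mathbf z_n=\mathbf J_n\delta\mathbf z_0$, where $\mathbf J_n$ is a product of $n$ independent, identically distributed matrices. In a) and b), $\delta\mathbf z_0$ is an arbitrary fixed vector.

**a) The momentum difference tends to zero**

By Section IV.1, a stationary trajectory has a nondegenerate Gaussian distribution at every stage of a step. Let $\boldsymbol\Sigma/\beta$ be its covariance at the current stage, and measure the difference by

$$E=\delta\mathbf z^T\boldsymbol\Sigma^{-1}\delta\mathbf z . \tag{19}$$

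An invertible linear map $\mathbf L$ sends $\delta\mathbf z$ to $\mathbf L\delta\mathbf z$ and $\boldsymbol\Sigma$ to $\mathbf L\boldsymbol\Sigma\mathbf L^T$. Hence $F$ and $G$ do not change $E$.

At a thermostat call, $\boldsymbol\Sigma$ is block diagonal with momentum block $\mathbf M$, and it is the same before and after the call. The call therefore lowers $E$ by $\sum_j(1-c_j^2)u_j^2/m_j\ge0$. The total loss cannot exceed the initial value $E_0$. Since the $c_j$ are independent of the incoming $\mathbf u$, Eq. (4) gives

$$\kappa\,\Big\langle\sum_{\text{all calls}}\mathbf u^T\mathbf M^{-1}\mathbf u\Big\rangle\le E_0 . \tag{20}$$

The sum is almost surely finite. So the momentum differences entering the calls tend to zero almost surely, and so do those leaving them.

**b) The coordinate difference tends to zero**

By a), the change in the momentum difference between one call and the next tends to zero almost surely.

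In the 'middle' scheme this change is $-2h\mathbf A\,\delta\mathbf x_n$. Hence $\delta\mathbf x_n\to0$. Also $\delta\mathbf p_n=\mathbf u+h\mathbf A\,\delta\mathbf x_n\to0$, where $\mathbf u$ is the difference entering the next call.

In the 'side' and 'end' schemes every step finishes with a call, so $\delta\mathbf p_n\to0$. By Eq. (14), a Verlet step that starts from $(\delta\mathbf x_n,\mathbf u)$ changes the momentum difference by

$$-h\mathbf A(\delta\mathbf x_n+\delta\mathbf x_{n+1})=-2h\mathbf A\,\delta\mathbf y=-2h\mathbf A\mathbf M^{-1}(\mathbf W\delta\mathbf x_n+h\mathbf u). \tag{21}$$

Both this change and $\mathbf u$ tend to zero. Since $\mathbf A$ and $\mathbf W$ are invertible, $\delta\mathbf x_n\to0$.

Letting $\delta\mathbf z_0$ run over a basis, we obtain $\mathbf J_n\to0$ almost surely in all three schemes.

**c) The distribution and its moments converge**

Start one trajectory $\mathbf z_n$ from the given distribution and the other, $\mathbf z_n^*$, from the stationary one, independently of the thermostat's random numbers. Then $\langle f(\mathbf z_n)-f(\mathbf z_n^*)\rangle\to0$ for every bounded Lipschitz function $f$. This proves weak convergence, and hence uniqueness.

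The quantity $E$ never increases, and it is the same positive-definite form at the start of every step. So $\|\mathbf J_n\|$ is bounded by a deterministic constant, and $a_n\equiv\langle\|\mathbf J_n\|^k\rangle\to0$ by dominated convergence. Independence of the steps gives $a_{n+m}\le a_na_m$, so $a_n$ decays geometrically.

Finally, a monomial $f$ of degree at most $k$ satisfies

$$|f(\mathbf z_n)-f(\mathbf z_n^*)|\le C\,|\delta\mathbf z_n|\left(1+|\mathbf z_n^*|+|\delta\mathbf z_n|\right)^{k-1} \tag{22}$$

with a constant $C$. We have $\langle|\delta\mathbf z_n|^k\rangle\le a_n\langle|\delta\mathbf z_0|^k\rangle$, and $\mathbf z_n^*$ has a fixed Gaussian distribution. Hölder's inequality therefore bounds the average of Eq. (22) by a constant times $a_n^{1/k}$. This proves part (ii). ∎

## Appendix B. The position Verlet version of the 'middle' scheme

The 'PV-middle' scheme of Ref. [6] exchanges the coordinate and momentum updates within each half step. For the potential in Eq. (10), its first half is

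$$\mathbf y=\mathbf x+h\mathbf M^{-1}\mathbf p,\qquad \mathbf q=\mathbf p-h\mathbf A\mathbf y=\mathbf W\mathbf M^{-1}\mathbf p-h\mathbf A\mathbf x . \tag{23}$$

The second half applies the same two updates in the opposite order, so Eq. (9) still holds. With $\mathbf A$ and $\mathbf W$ positive-definite, take $\mathbf X=\mathbf A^{-1}$ and $\mathbf P=\mathbf M\mathbf W^{-1}\mathbf M$. Then

$$\beta\langle\mathbf q\mathbf q^T\rangle=\mathbf W+h^2\mathbf A=\mathbf M,\qquad \beta\langle\mathbf y\mathbf q^T\rangle=-h\mathbf 1+h\mathbf 1=0 . \tag{24}$$

The midpoint momentum is again Maxwellian and independent of the coordinate. By Eq. (16), this Gaussian distribution is stationary for every admissible thermostat. It is Eq. (175) of Ref. [6], and its configurational marginal is exact.
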